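# TRAIL: Test-Time Risk Adaptation with an Incremental Ledger

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen library of policies is often reused under a risk that is announced only at deployment. Chehade et al. bound the loss of their composition rule, TRAM, by a localized transfer term plus $4Lc$, where $L$ is the Lipschitz constant of the risk and $c$ is its weight. The additive term remains however good the library is, and the comparator is risk-neutral. We introduce **TRAIL** (**T**est-time **R**isk **A**daptation with an **I**ncremental **L**edger), a zero-update rule that records the predicted effect of each switch between sources. TRAIL satisfies TRAM's statewise bound with a smaller constant. In addition, its realized regret against the *risk-optimal* policy is at most the transfer term of a risk-tilted reward, with *no additive term*. The guarantees cover nonconvex Lipschitz risks and hard convex constraints. We determine the exact minimax regret of zero-update adaptation and show that TRAIL attains it. We also show that no memoryless rule has both of TRAIL's guarantees.

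## 1 Introduction

Hazards and operating limits can change after an agent has been trained. If retraining is unavailable, the agent must assemble a suitable behavior from the source policies it already has. Chehade et al. [1] study this problem for risks $\rho$ of the discounted occupancy. Their rule TRAM subtracts a cached risk from each source's action values and acts greedily. Their main result [1, Theorem 4.1] is

$$
\widetilde Q^{\pi^*}(s,a)-\widetilde Q^{\pi_{\rm TRAM}}(s,a)\le \min_j C_j(s,a)+4Lc. \tag{1}
$$

Here $\widetilde Q$ is the risk-adjusted action value, $\pi^*$ is the risk-neutral optimum, and $C_j$ is a localized discrepancy between the target reward and that of source $j$.

**Why cached risks lose information.** A switch between sources changes the occupancy, and under a nonlinear risk its cost depends on earlier switches. One number per source records neither effect. Accordingly, [1] claims neither risk-optimality nor constraint satisfaction. Its bound on realized risk in terms of cached risks involves a stitching mismatch that must be measured separately.

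**Proposed approach.** TRAIL maintains a forecast of its own occupancy, which we call the *ledger*. A switch changes the ledger by a discounted difference of successor features, and TRAIL makes the switch that gives the best ledger. The ledger's value never decreases, and its limit is an unbiased estimate of the deployed occupancy. Together these facts certify the realized risk.

**Contributions.**

- **Method:** a composition rule that needs no transition model, rollouts or parameter updates once successor features are given.
- **Theory:** a strengthening of (1) that competes with every policy and removes the additive term from the regret (Theorem 4.1).
- **Optimality:** the exact minimax regret, sharp constants, and the need for memory (Section 4.2).

## 2 Related Work

**Successor features and transfer bounds.** Generalized policy improvement (GPI) dominates every source when the objective is linear [2]. Later work uses source optimality to bracket the optimal value of a new linear task [3, 4, 5]. Our inner and outer sets come from that idea. We show that their gap is the exact minimax regret, also for nonlinear objectives.

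**Constrained transfer and general utilities.** SFT-CoP [6] applies GPI to a Lagrangian reward, and is the closest precedent for our tilted transfer term. It treats linear constraints, and its bound concerns Lagrangian values, which do not certify feasibility. Linearizing a utility is also standard in convex reinforcement learning [7], where a sequence of new tasks is solved. Soft forward-backward representations [8] contain near-optimal policies for differentiable utilities, assuming exact training over a continuum of tasks.

**Budgets and aspirations.** Constrained rollout [9] scores a completed prefix together with a base policy's continuation in deterministic problems. Probabilistic shields use history or a scalar risk budget to preserve safety [10, 11]. The closest mechanism to ours is that of Dima et al. [12], who shift a convex target set along the values of reference policies and so meet it exactly in expectation. Their method deliberately does not optimize and comes with no transfer bound. Our unbiasedness identity is a vector form of the performance-difference telescoping [13].

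**TRAIL's positioning.** Feasibility alone follows from [12], and the value of the best mixture can be obtained by committing to that mixture. TRAIL obtains both while continuing to switch sources and retaining a transfer bound after every history. Theorem 4.6 shows that this combination is out of reach for memoryless rules, which include GPI and TRAM.

## 3 Problem Formulation

### 3.1 Deployment Setting

**Features and objective.** Consider a finite MDP with discount $\gamma\in(0,1)$ and initial distribution $\mu_0$. Fix a norm on $\mathbb R^k$, with dual norm $\|\cdot\|_*$. Features $\phi(s,a)$ lie in a compact convex subset $\Phi$ of the unit ball. The target reward is $r_T=\langle w_T,\phi\rangle$. Each source $\pi_j$, $j\in[n]$, is stationary and optimal from every state for $r_j=\langle w_j,\phi\rangle$.

For any policy, possibly randomized and history-dependent, let

$$
\psi^\pi=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\phi(S_t,A_t),\qquad S_0\sim\mu_0 .
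$$

Write $\psi^\pi(s)$ and $\psi^\pi(s,a)$ when the start is fixed, and abbreviate $\psi_j=\psi^{\pi_j}$. For $c>0$, define

$$
U(z)=\frac{\langle w_T,z\rangle}{1-\gamma}-c\rho(z),\qquad
\widetilde J(\pi)=U(\psi^\pi),\qquad
\widetilde Q^\pi(s,a)=Q_T^\pi(s,a)-c\rho(\psi^\pi).
$$

The *regret* of $\pi$ is $\sup_{\pi'}\widetilde J(\pi')-\widetilde J(\pi)$. With one-hot features and the $\ell_1$ norm, $\psi^\pi$ is the occupancy and rewards are arbitrary. This is the setting of [1].

**Library hulls and risks.** Put

$$
K(s)=\operatorname{co}\{\psi_j(s,a):j,a\},\qquad K=\sum_s\mu_0(s)K(s).
$$

The polytope $K$ contains every mixture of the source vectors $\psi^{\pi_j}$. We assume at least one of the following.

- **(L)** $\rho$ is $L$-Lipschitz on $\mathbb R^k$.
- **(C)** $\rho:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, and finite somewhere on $K$.

A risk that is Lipschitz only on a subdomain extends by $z\mapsto\inf_y\{\rho(y)+L\|z-y\|\}$. Our conclusions then apply whenever the compared occupancies lie in that subdomain, as [1] assumes. Case (C) includes log barriers, KL divergences and hard constraints.

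**Localized discrepancy.** For $g\in\mathbb R^k$, let $\pi_g^*$ be statewise optimal for the tilted reward $r^g=r_T-(1-\gamma)c\langle g,\phi\rangle$. Define

$$
\Delta^{g,j}_\pi(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t|r^g-r_j|(S_t,A_t)\,\Big|\,S_0=s,A_0=a\Big],
$$

$$
C_j^g=\Delta^{g,j}_{\pi_g^*}+\Delta^{g,j}_{\pi_j},\qquad
\mathcal C^g(\pi)=\mathbb E_\pi\min_jC_j^g(S_0,A_0).
$$

In (1), $C_j=C_j^0$ and $\pi^*=\pi_0^*$.

### 3.2 Why Cached Risk Scores Fall Short

**Limitation 1: TRAM can incur the additive loss.** Take one state with two actions, whose features are $\pm1$. Let $\rho(z)=Lz$ and $w_T=(1-\gamma)\epsilon$, with $0<\epsilon<Lc$. Let the library contain both constant policies. Every $Q_T^{\pi_j}$ prefers $+1$, and cached risks do not depend on the action. TRAM therefore always plays $+1$ and loses $2(Lc-\epsilon)$ to one of its own sources.

**Limitation 2: The bound does not certify adaptation.** Ordinary GPI ignores $\rho$, yet it satisfies (1) with $2Lc$, because any two risks differ by at most $2L$. It fails in the example above just as TRAM does. A useful improvement must therefore do more than reduce the constant.

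**Limitation 3: Commitment loses the statewise bound.** Drawing a source from the best mixture and following it avoids stitching errors. However, this can violate (1) by order $Lc/(1-\gamma)$ (Appendix B.3).

## 4 TRAIL: Test-Time Risk Adaptation via Ledger-Scored Composition

**Initial ledger.** Choose a maximizer $\bar z=\sum_s\mu_0(s)\bar x(s)$ of $U$ over $K$, with $\bar x(s)\in K(s)$. If (C) holds, set $\bar\rho=\rho$. Otherwise set $\bar\rho(z)=\rho(\bar z)+L\|z-\bar z\|$. Let $\bar U$ be $U$ with $\bar\rho$ in place of $\rho$. Then $\bar U$ is concave and upper semicontinuous, and

$$
\bar U\le U,\qquad \bar U(\bar z)=\max_KU. \tag{2}
$$

> **Algorithm 1 (TRAIL).** Set $z_{-1}=\bar z$. At each time $t\ge0$:
>
> 1. Read the current plan: $y_0=\bar x(S_0)$, and $y_t=\psi_{J_{t-1}}(S_t)$ for $t\ge1$.
> 2. Remove it from the ledger: $b_t=z_{t-1}-\gamma^ty_t$.
> 3. Choose $x_t\in\arg\max_{x\in K(S_t)}\bar U(b_t+\gamma^tx)$ and set $z_t=b_t+\gamma^tx_t$.
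> 4. Write $x_t=\sum_{j,a}q_t(j,a)\psi_j(S_t,a)$ for a distribution $q_t$. Draw $(J_t,A_t)\sim q_t$ and play $A_t$.

Ties are broken by any fixed rule. For a linear risk $\langle g,\cdot\rangle$, TRAIL reduces to GPI for $r^g$.

Call the resulting policy $\hat\pi$. Let $H_t$ be the history up to $S_t$, including the sampled indices, and let

$$
\hat\psi_t=(1-\gamma)\,\mathbb E\Big[\sum_{u\ge t}\gamma^{u-t}\phi(S_u,A_u)\,\Big|\,H_t\Big].
$$

By $Q_T^{\hat\pi}(s,a)$ we mean the value of playing $a$ in $s$ and then resuming TRAIL from some memory content (time, ledger, source index). Our bound holds for every such content.

### 4.1 When and Why TRAIL Works: Main Guarantee

> **Theorem 4.1 (Localized guarantee against every policy).**
>
> **(i) No stitching loss.** Under (L) or (C), for every $t$,
> $$\widetilde J(\hat\pi)\ge\mathbb E\,\bar U(z_t)\ge\max_KU\ge\max_j\widetilde J(\pi_j).$$
>
> **(ii) Regret.** Under (L), for every policy $\pi$ there is $g$ with $\|g\|_*\le L$ such that
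> $$\widetilde J(\pi)-\widetilde J(\hat\pi)\le\min\big\{\mathcal C^g(\pi),\ \mathcal C^0(\pi)+2\gamma Lc\big\}.$$
> Under (C), if $K$ meets the relative interior of $\operatorname{dom}\rho$, the bound $\mathcal C^g(\pi)$ holds for all $\pi$ with a single $g\in\partial\rho(\bar z)$.
>
> **(iii) Statewise bound.** Under (L), for every $(s,a)$,
> $$\widetilde Q^{\pi^*}(s,a)-\widetilde Q^{\hat\pi}(s,a)\le\min_jC_j(s,a)+2\gamma Lc+\min\big\{2Lc,\ \widetilde J(\pi^*)-\widetilde J(\hat\pi)\big\}.$$
>
> **(iv) Regret after every history.** If $\rho$ is finite and convex, then for every history $H_t$ there is $g\in\partial\rho(z_t)$ such that every continuation policy $\pi$ satisfies
> $$U\big(b_t+\gamma^t\psi^\pi(S_t)\big)-U\big(b_t+\gamma^t\hat\psi_t\big)\le\gamma^t\,\mathbb E_{a\sim\pi(\cdot\mid S_t)}\min_jC_j^g(S_t,a).$$

Part (iii) gives (1) with $2+2\gamma$ in place of $4$. Part (ii) compares with the risk-optimal policy. Its second bound has constant $2\gamma$, and its first has no additive term. In part (iv), $b_t$ is an unbiased estimate of the discounted features accumulated before time $t$.

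> **Corollary 4.2 (Successor-feature bound).** With $g$ as in part (ii),
> $$\widetilde J(\pi)-\widetilde J(\hat\pi)\le\frac2{1-\gamma}\min_j\big\|w_T-(1-\gamma)cg-w_j\big\|_* .$$

For fixed $L$ and $c$, the regret therefore tends to zero as the source tasks cover the tilted tasks. By Limitation 1, TRAM's regret need not.

> **Corollary 4.3 (Hard constraints).** Let $F$ be a closed convex set that meets $K$. Run TRAIL with $\rho=0$ on $F$ and $\rho=+\infty$ elsewhere. Then $\psi^{\hat\pi}\in F$. If $K$ meets the relative interior of $F$, there is a normal vector $g$ to $F$ at $\bar z$ such that no feasible policy $\pi$ exceeds the return of $\hat\pi$ by more than $\mathcal C^g(\pi)$.

**Proof mechanism and scope.** Keeping the current plan leaves the ledger unchanged, so $\bar U(z_t)$ is nondecreasing on every trajectory. The sources' Bellman equations give $\mathbb Ez_\infty=\psi^{\hat\pi}$. Concavity carries the pathwise guarantee over to the deployed occupancy, and duality gives the transfer bound. Appendix A contains the proofs. As in [1], the risk is a function of expected occupancy, so constraints need not hold on each trajectory.

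### 4.2 Why the Guarantees Cannot Be Improved

The *table* of a state $s$ lists $\phi(s,a)$, $\pi_j(a\mid s)$ and $\psi_j(s,a)$ for all $a,j$. A *zero-update rule* knows the specification $(\gamma,\Phi,w_T,(w_j)_j,c,\rho,\mu_0)$ and the tables of the start states. It also sees the name and table of each state it visits. Its memory, randomness and computation are unrestricted.

Source optimality confines the features of every policy to a set determined by this initial information:

$$
P(s,a)=\big\{z\in(1-\gamma)\phi(s,a)+\gamma\Phi:\ \langle w_j,z-\psi_j(s,a)\rangle\le0\ \ \forall j\big\},
$$

$$
P=\sum_s\mu_0(s)\operatorname{co}\bigcup_aP(s,a).
$$

Define the gap $\Gamma=\max_PU-\max_KU$.

> **Theorem 4.4 (Exact minimax regret).** Fix an instance satisfying (L) or (C). TRAIL has regret at most $\Gamma$.
>
> Conversely, fix $\epsilon>0$ and $N\in\mathbb N$. There is a finite family of instances with the same specification, and the same start tables up to duplicated actions, on which every zero-update rule has worst-case regret at least $\Gamma-\epsilon$. This holds even if the rule may inspect the tables and transitions of $N$ further states of its choice.

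Duplicating actions changes neither $K$ nor $P$, so TRAIL has regret at most $\Gamma$ on the whole family. As an example, take $\Phi=[-1,1]$, $\phi\equiv1$, $w_T=w_j=0$ and $\rho(z)=Lz$. Then $C_j\equiv0$ and $\Gamma=2\gamma Lc$. Hence the constant $2\gamma$ in part (ii) is optimal.

Call a zero-update rule *harmless* if it achieves $\widetilde J\ge\max_j\widetilde J(\pi_j)$ on every instance satisfying (L). TRAIL is harmless, while TRAM and risk-blind GPI are not.

> **Proposition 4.5 (Sharp statewise constant).** For any $\gamma$, no harmless rule satisfies (1) on all instances with a constant smaller than $2+2\gamma$ in place of $4$.

Call a rule *memoryless* if its action distribution depends only on its initial information and on the current state's name and table.

> **Theorem 4.6 (Memory is necessary).** For all $\gamma\in(0,1)$ and $L,c>0$, every memoryless rule has an instance with two sources and a convex $L$-Lipschitz risk on which its policy $\pi$ satisfies one of the following:
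>
> 1. $\widetilde J(\pi)\le\widetilde J(\pi_1)-\gamma Lc/10$.
> 2. At some $(s,a)$ with $\min_jC_j(s,a)=0$,
> $$\widetilde Q^{\pi^*}(s,a)-\widetilde Q^\pi(s,a)\ge\frac{Lc}{2(1-\gamma)}-2Lc .$$

For $\gamma>11/12$, every memoryless rule that satisfies (1) must therefore lose order $Lc$ to a source on some instance. Changing TRAM's scores cannot prevent this. Appendix B proves these three results.

### 4.3 Practical Implementation: Cheaper Steps and Scalar Critics

Step 3 is a convex program in $n|\mathcal A|$ weights. For parts (i)–(iii), it suffices to maximize over $y_t$, the vectors $\psi_j(S_t)$, and the vectors $\psi_j(S_t,a)$. This takes $O(n|\mathcal A|)$ risk evaluations per step, and the proofs are unchanged.

There is also a variant that uses only what TRAM stores: the sources, their values $Q_T^{\pi_j}$, and their global occupancies. Choose mixture weights $\omega$ maximizing $U(\sum_j\omega_j\psi^{\pi_j})$ and draw $I\sim\omega$. Follow $\pi_I$ until the first time $\tau$ at which

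$$
\max_{j,a}Q_T^{\pi_j}(S_\tau,a)>V_T^{\pi_I}(S_\tau)+2Lc .
$$

From then on, run GPI for $r_T$.

> **Proposition 4.7 (Scalar critics).** Under (L), this variant is at least as good as every mixture of sources and satisfies Theorem 4.1(iii). For each $\pi$, it satisfies the bound of Corollary 4.2 for some $g$ with $\|g\|_*\le L$.

Removing the additive term from the regret thus requires no information beyond TRAM's. We use the vector ledger for hard constraints, for part (iv), and for exact minimax optimality.

## 5 Conclusion

A record of past switches lets a frozen library be composed with no stitching loss. The resulting rule keeps the statewise guarantee of [1], competes with the risk-optimal policy, meets convex constraints, and has minimax-optimal regret.

**Limitations.** TRAIL is randomized and history-dependent, and the analysis assumes exact source evaluations. For a nonconvex risk, finding the initial ledger is a nonconvex problem. The lower bounds concern the information model of Section 4.2, so they do not apply to a planner that knows the whole MDP. We report no experiments.

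## Appendix A: Proofs of the Guarantees

Put $v_g=w_T/(1-\gamma)-cg$. The action value for $r^g$ is then $Q_g^\pi(s,a)=\langle v_g,\psi^\pi(s,a)\rangle$. Write $Q_j^\pi$ for the action value under $r_j$.

### A.1 Basic Lemmas

**Lemma A.1 (Transfer).** For all $g$ and $j$, we have $Q_g^*-Q_g^{\pi_j}\le C_j^g$. Moreover, for any initial distribution and any policy $\pi$, there is $x\in K$ with

$$
\langle v_g,\psi^\pi-x\rangle\le\mathcal C^g(\pi),\qquad\|\psi^\pi-x\|\le2\gamma .
$$

*Proof.* The first claim is [1, Lemma B.3] applied to $r^g$. To see it, write

$$
Q_g^*-Q_g^{\pi_j}=(Q_g^{\pi_g^*}-Q_j^{\pi_g^*})+(Q_j^{\pi_g^*}-Q_j^{\pi_j})+(Q_j^{\pi_j}-Q_g^{\pi_j}).
$$

The outer terms are bounded by the two discrepancies, and source optimality makes the middle term nonpositive.

Let $j(s,a)$ minimize $C_j^g(s,a)$, and take $x=\mathbb E_\pi\,\psi_{j(S_0,A_0)}(S_0,A_0)\in K$. Condition on $(S_0,A_0)=(s,a)$. The tilted return of $\pi$ is at most $Q_g^*(s,a)$, which gives the first inequality after averaging. The conditional features of $\pi$ and the vector $\psi_{j(s,a)}(s,a)$ both lie in $(1-\gamma)\phi(s,a)+\gamma\Phi$, which gives the second. ∎

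**Lemma A.2 (Linearization).** Assume (C). Suppose $z^\circ$ maximizes $U$ over a polytope $X$ that meets the relative interior of $\operatorname{dom}\rho$. Then there is $g\in\partial\rho(z^\circ)$ with

$$
U(z)-U(z^\circ)\le\langle v_g,z-x\rangle\qquad\text{for all }z\in\mathbb R^k,\ x\in X.
$$

*Proof.* Suppose a proper convex function is minimized over a polyhedron that meets the relative interior of its domain. Then at any minimizer, the negative of some subgradient is normal to the polyhedron [14, Theorem 27.4]. Applied to $-U$, this gives $g\in\partial\rho(z^\circ)$ with $\langle v_g,z^\circ-x\rangle\ge0$ on $X$. Add the subgradient inequality $U(z)-U(z^\circ)\le\langle v_g,z-z^\circ\rangle$. ∎

### A.2 Policy Improvement with a Ledger

**Lemma A.3 (Ledger lemma).** The ledger converges to a limit $z_\infty$, and $\bar U(z_t)$ is nondecreasing. At every history,

$$
\mathbb E[z_\infty\mid H_t]=b_t+\gamma^t\hat\psi_t, \tag{3}
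$$

$$
\bar U(b_t+\gamma^t\hat\psi_t)\ge\bar U(z_t)=\max_{x\in K(S_t)}\bar U(b_t+\gamma^tx). \tag{4}
$$

The same holds when TRAIL is resumed from any memory content.

*Proof.* We have $\|z_t-z_{t-1}\|\le2\gamma^t$ and $\|z_t-b_t\|\le\gamma^t$. So $z_t$ and $b_t$ converge to a common limit, uniformly over trajectories.

The Bellman equation of source $j$ is

$$
\psi_j(s,a)=(1-\gamma)\phi(s,a)+\gamma\,\mathbb E[\psi_j(S')\mid s,a].
$$

Averaging it over $(J_u,A_u)\sim q_u$ gives

$$
x_u=\mathbb E\big[(1-\gamma)\phi(S_u,A_u)+\gamma y_{u+1}\,\big|\,H_u\big].
$$

Since $b_{u+1}-b_u=\gamma^u(x_u-\gamma y_{u+1})$, it follows that

$$
\mathbb E[b_{u+1}-b_u\mid H_u]=(1-\gamma)\gamma^u\,\mathbb E[\phi(S_u,A_u)\mid H_u].
$$

Condition on $H_t$ and sum over $u\ge t$ to obtain (3).

The point $y_u$ belongs to $K(S_u)$, and $b_u+\gamma^uy_u=z_{u-1}$. Hence $\bar U(z_u)\ge\bar U(z_{u-1})$. Given $H_t$, every later ledger therefore lies in the closed convex set $\{z:\bar U(z)\ge\bar U(z_t)\}$. So do $z_\infty$ and its conditional mean. With (3), this proves (4). ∎

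### A.3 Proof of Theorem 4.1

**Part (i).** We have $\mathbb Eb_0=\bar z-\mathbb E\bar x(S_0)=0$. Thus (3) at $t=0$ gives $\mathbb Ez_\infty=\psi^{\hat\pi}$. By (2), Jensen's inequality and Lemma A.3,

$$
\widetilde J(\hat\pi)\ge\bar U(\mathbb Ez_\infty)\ge\mathbb E\,\bar U\big(\mathbb E[z_\infty\mid H_t]\big)\ge\mathbb E\,\bar U(z_t)\ge\bar U(\bar z)=\max_KU .
$$

**Part (ii).** By part (i), it suffices to bound $R=U(\psi^\pi)-\max_KU$. Under (L), every $x$ satisfies

$$
U(\psi^\pi)-U(x)\le\langle v_0,\psi^\pi-x\rangle+Lc\|\psi^\pi-x\|=\max_{\|g\|_*\le L}\langle v_g,\psi^\pi-x\rangle .
$$

Taking $x$ from Lemma A.1 with $g=0$ gives $R\le\mathcal C^0(\pi)+2\gamma Lc$.

The function $\langle v_g,\psi^\pi-x\rangle$ is affine in each of $g$ and $x$, and both range over compact convex sets. The minimax theorem gives

$$
R\le\max_{\|g\|_*\le L}\ \min_{x\in K}\ \langle v_g,\psi^\pi-x\rangle .
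$$

At a maximizing $g$, Lemma A.1 bounds this by $\mathcal C^g(\pi)$.

Under (C), apply Lemma A.2 with $X=K$ and $z^\circ=\bar z$. Then take $z=\psi^\pi$, and take $x$ from Lemma A.1.

**Part (iii).** Suppose TRAIL resumes in state $s'$ at time $t$. By (4),

$$
\bar U(b_t+\gamma^t\hat\psi_t)\ge\bar U\big(b_t+\gamma^t\psi_j(s')\big)\qquad\text{for every }j.
$$

The function $\bar\rho$ is $L$-Lipschitz, and $\|\hat\psi_t-\psi_j(s')\|\le2$. Dividing by $\gamma^t$ gives $\langle v_0,\hat\psi_t\rangle\ge V_T^{\pi_j}(s')-2Lc$. Averaging over $s'$ and using Lemma A.1,

$$
Q_T^{\hat\pi}(s,a)\ge\max_jQ_T^{\pi_j}(s,a)-2\gamma Lc\ge Q_T^*(s,a)-\min_jC_j(s,a)-2\gamma Lc .
$$

It remains to bound $c\{\rho(\psi^{\hat\pi})-\rho(\psi^{\pi^*})\}$. This is at most $2Lc$ by (L). It is also at most $\widetilde J(\pi^*)-\widetilde J(\hat\pi)$, because $\pi^*$ maximizes expected return.

**Part (iv).** Here $\bar U=U$, and $z_t$ maximizes $U$ over $X=b_t+\gamma^tK(S_t)$. By (4) and Lemma A.2, there is $g\in\partial\rho(z_t)$ such that the left side is at most $\gamma^t\langle v_g,\psi^\pi(S_t)-x\rangle$ for every $\pi$ and every $x\in K(S_t)$. Apply Lemma A.1 with the initial distribution concentrated at $S_t$. ∎

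### A.4 Corollaries and the Scalar Variant

*Proof of Corollary 4.2.* At every state–action pair, $|r^g-r_j|\le\|w_T-(1-\gamma)cg-w_j\|_*$. Insert this into both discrepancies. ∎

*Proof of Corollary 4.3.* Part (i) gives $\widetilde J(\hat\pi)>-\infty$, so $\psi^{\hat\pi}\in F$. The subgradients of $\rho$ at $\bar z$ are the normal vectors to $F$ there. Part (ii) gives the remaining claim. ∎

*Proof of Proposition 4.7.* GPI has value at least $\max_{j,a}Q_T^{\pi_j}(s,a)$ from each state $s$ [2, Theorem 1]. Couple the variant with the policy that follows $\pi_I$ forever, and set $\gamma^\infty=0$. Switching raises the return by at least $2Lc\,\mathbb E\gamma^\tau$. It moves the expected features by at most $2\,\mathbb E\gamma^\tau$ in norm. So it does not lower $\widetilde J$.

Next, from any state $s$ and any memory, the variant's value is at least $\max_jV_T^{\pi_j}(s)-2Lc$. If it has switched or switches now, this follows from the GPI bound. Otherwise its value is at least $V_T^{\pi_I}(s)$, and the switching test has just failed. The proof of part (iii) now applies.

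Finally, repeat the minimax argument of part (ii) over $\operatorname{co}\{\psi^{\pi_j}\}$. For some $\|g\|_*\le L$, the loss against $\pi$ is at most $\min_j\langle v_g,\psi^\pi-\psi^{\pi_j}\rangle$. Since $\langle w_j,\psi^\pi-\psi^{\pi_j}\rangle\le0$, the $j$-th term is at most $2\|v_g-w_j/(1-\gamma)\|_*$. ∎

## Appendix B: Lower Bounds

Action sets below may vary with the state, and can be made equal by duplicating actions. A state is *absorbing* if all its actions return to it. Each instance belongs to the setting of [1] whenever (L) holds, since an $L$-Lipschitz risk of the features is $L$-Lipschitz in the $\ell_1$ norm of the occupancy.

### B.1 Proof of Theorem 4.4

**Upper bound.** Given $(S_0,A_0)=(s,a)$, the features of any policy lie in $P(s,a)$, by source optimality. Hence $\psi^\pi\in P$. Theorem 4.1(i) then bounds TRAIL's regret by $\Gamma$.

**Construction.** Each $P(s,a)$ is compact and convex. So a maximizer of $U$ over $P$ has the form

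$$
z^\dagger=\sum_{s,a}\mu_0(s)q(a\mid s)\big[(1-\gamma)\phi(s,a)+\gamma f^\dagger(s,a)\big],
$$

where $q(\cdot\mid s)$ is a distribution, $f^\dagger(s,a)\in\Phi$, and each bracket lies in $P(s,a)$. Likewise write $\psi_j(s,a)=(1-\gamma)\phi(s,a)+\gamma f_j(s,a)$, with $f_j(s,a)\in\Phi$.

Define instances $I_0,\dots,I_M$ as follows. At each start state $s$, replace action $a$ by copies $(a,m)$, $m\in[M]$. Copy $(a,m)$ has feature $\phi(s,a)$ and leads to a new absorbing state $u_{s,a,m}$ with actions $0,\dots,n$:

- Action $j\ge1$ has feature $f_j(s,a)$.
- Action $0$ has feature $f^\dagger(s,a)$ in instance $I_m$, and $f_1(s,a)$ in all other instances.

Source $j$ plays $(a,m)$ with probability $\pi_j(a\mid s)/M$ and plays action $j$ afterwards.

The start tables are the original ones with duplicated actions. Source $j$ is optimal at $u_{s,a,m}$, because every feature $f$ available there satisfies $(1-\gamma)\phi(s,a)+\gamma f\in P(s,a)$. It is optimal at $s$ because its action values there are unchanged.

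**Indistinguishability.** In $I_m$ with $m\ge1$, some policy attains $z^\dagger$. In $I_0$, every policy has features in $K$.

Run a given rule in all instances with the same randomness. Its run in $I_m$ agrees with its run in $I_0$ unless the latter visits or inspects a state with label $m$. A run touches at most $N+1$ labels, so some $m$ is touched with probability at most $(N+1)/M$. In that instance, the rule's features lie within $2(N+1)/M$ of $K$.

Since $K$ is compact and $U$ is upper semicontinuous, for large $M$ all such points have value at most $\max_KU+\epsilon$. The regret is therefore at least $\Gamma-\epsilon$. ∎

### B.2 Proof of Proposition 4.5

Take $\Phi=[-1,1]^3$ with the sup norm, and $\rho(z)=Lz_2$. For small $\epsilon>0$, put $\theta=2Lc(1-\epsilon)$ and

$$
w_T=(1-\gamma)(\theta,0,3Lc/\gamma),\qquad w_1=0,\qquad w_2=(1-\gamma)(\theta,0,0).
$$

The start state is $o$ with probability $1-\epsilon$, and $s$ otherwise. There are two instances, indexed by $\xi=\pm1$.

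- At $o$, action *left* produces the feature $(0,1,0)$ forever.
- At $o$, action *right* has feature $(0,-1,0)$. It leads to an absorbing state $u$ whose two actions have features $(0,-1,-1)$ and $(0,-1,\xi)$.
- At $s$, the only action $a$ has feature $0$. It leads to an absorbing state $s'$ whose two actions have features $(0,-1,0)$ and $(1,1,0)$.

Both sources go left at $o$ and take the first action at $u$. Source $j$ takes the $j$-th action at $s'$. Each is optimal for its own reward, and the start tables do not depend on $\xi$.

The objective is linear. For $\xi=-1$, left is worth $-Lc$ and right is worth $-2Lc$. At $s'$ the first action is strictly better, since $\theta<2Lc$. So a harmless rule must act as source 1 almost surely. It never sees $u$, and hence acts in the same way when $\xi=1$.

For $\xi=1$, the policy $\pi^*$ goes right and takes the second action at $u$ and $s'$. We have $C_2(s,a)=0$, while the gap in (1) at $(s,a)$ equals

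$$
\gamma\theta+2Lc(1-\epsilon-\gamma\epsilon).
$$

This tends to $(2+2\gamma)Lc$ as $\epsilon\to0$. ∎

### B.3 Proof of Theorem 4.6

**Construction.** Take $\Phi=[-1,1]^3$ with the sup norm, and $\rho(z)=L|z_2|$. Put $\theta=Lc/2$ and

$$
w_T=(\theta,0,-\theta-2Lc),\qquad w_1=(-1,0,0),\qquad w_2=(\theta,0,0).
$$

Choose $h$ with $\gamma^h\le\frac23(1-\gamma)$, and let $\sigma_i=(-1)^i$. All instances share a chain $e_0,\dots,e_h$:

- At $e_i$, action *stop* produces the feature $(0,\sigma_i,0)$ forever.
- At $e_i$ with $i\ge1$, action *go* has feature $(1,\sigma_{i-1},0)$ and leads to $e_{i-1}$.

Source 1 always stops, and source 2 goes whenever it can. Thus $\psi_2(e_i)=(1-\gamma^i,\eta_i,0)$ for some $\eta_i\in[-1,1]$.

In instance $i\in[h]$, the start state $o$ has one action, with feature $0$. It leads to $e_i$ or to an absorbing state $u$, with equal probability. The two actions at $u$ have features $(0,-\sigma_i,0)$ and $(\gamma^i,-\eta_i,1)$, and source $j$ takes the $j$-th.

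Both sources are optimal for their rewards. In every instance,

$$
\psi_1(o)=0,\qquad\psi_2(o)=\tfrac\gamma2(1,0,1),\qquad\widetilde J(\pi_1)=0 .
$$

The initial information is therefore the same in all instances. So a memoryless rule goes at $e_l$ with a probability $q_l$ that does not depend on the instance.

**Value of the rule.** Let $V_l$ be the rule's return from $e_l$. Write the second coordinate of its features from $e_l$ as $\sigma_l(1-D_l)$, with $D_l\in[0,2]$. Then $V_0=D_0=0$ and

$$
V_l=q_l(\theta+\gamma V_{l-1}),\qquad D_l=q_l(2-\gamma D_{l-1}). \tag{5}
$$

In instance $i$, suppose the rule takes the second action at $u$ with probability $\lambda$. Its return is at most $\frac\gamma2(V_i-2\lambda Lc)$. Its second feature coordinate is $\frac\gamma2\{-\sigma_iD_i+\lambda(\sigma_i-\eta_i)\}$, so its risk is at least $\frac\gamma2L(D_i-2\lambda)$. Hence

$$
\widetilde J(\pi)\le\tfrac\gamma2(V_i-LcD_i). \tag{6}
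$$

By induction on (5), if $q_1,\dots,q_l\le\frac14$, then $V_l\le\theta/3$ and $D_l\le\frac12$.

**Case 1: some $q_i>\frac14$.** Take the smallest such $i$. By (5) and (6), in instance $i$,

$$
\widetilde J(\pi)\le\frac\gamma2\,q_i\Big(\frac{4\theta}3-\frac{3Lc}2\Big)\le-\frac{5\gamma Lc}{48}\le-\frac{\gamma Lc}{10}.
$$

This is the first alternative.

**Case 2: all $q_i\le\frac14$.** Consider the pair $(e_h,\textit{go})$ in instance $h$. The rewards $r_T$ and $r_2$ agree on everything reachable from it, so $C_2=0$ there. At this pair,

$$
Q_T^*=\theta\,\frac{1-\gamma^h}{1-\gamma}\ge\theta\Big(\frac1{1-\gamma}-\frac23\Big),\qquad Q_T^\pi\le\frac{4\theta}3 .
$$

The reward gap is thus at least $\frac{Lc}{2(1-\gamma)}-Lc$. Since $0\le\rho\le L$ on $\Phi$, the risk terms reduce it by at most $Lc$. This is the second alternative. ∎

**Comparison with commitment.** In instance $h$, the best mixture is source 1 alone. It has value $0$ and falls under Case 2. TRAIL starts from $\bar z=0$ and may choose $\psi_2(e_h)$ on reaching $e_h$. Theorem 4.1(i) at $t=1$ gives

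$$
\widetilde J(\hat\pi)\ge\frac\gamma2\Big(\theta\,\frac{1-\gamma^h}{1-\gamma}-2Lc\Big).
$$

As $\gamma\to1$, TRAIL exceeds the best mixture by order $Lc/(1-\gamma)$.
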